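\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\cal E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\LARGE\bf Guided chain formations using coarse information:\\
finite-time convergence with unordered,\\ time-varying gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platoon can be guided by sign information alone. De Persis, Liu and Cao proved that a chain of $n$ agents on a line approaches the set where each link has its prescribed length or length zero, provided that the gains are constant and satisfy an ordering condition which forces the first gain to be at least $n-2$. We show that all Krasovskii solutions come to rest in this set in finite time, for all bounded, nonnegative, measurable gains and in every dimension. We also find the exact condition on an upper envelope of the gains for this to remain true. Among solutions that keep unit control vectors when neighbors coincide, the straight stretched chain has the largest errors, which gives their exact worst-case settling time for constant gains. Finally, chains are the only connected graphs on which the law converges for all time-varying gains bounded between positive constants.
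\end{abstract}

\section{Introduction}\label{se:intro}

A roadside system that guides a long platoon can send only a few bits to each vehicle. It also has little authority over how strongly a vehicle responds. The response differs between vehicles, changes with time, and is absent when a message is lost. It is therefore useful to know whether a guidance law needs its gains to be tuned.

De Persis, Liu and Cao \cite{DLC} proposed a law for $n$ agents on a line in which each link supplies two signs: its direction, and whether it is too long or too short. Their main theorem assumes constant gains with
\begin{equation}\label{old}
k_1\ge k_2,\qquad k_i\ge k_{i+1}+1\quad(2\le i\le n-2),\qquad k_{n-1}\ge1 .
\end{equation}
It states that every Krasovskii solution converges asymptotically to the set $\E$ where each link has its prescribed length or length zero. Condition (\ref{old}) forces $k_1\ge n-2$, so the commanded speeds grow with the platoon. For three agents with unit gains, they also proved finite-time convergence and located the initial states from which a link can end with length zero.

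Binary laws have also been studied for consensus \cite{Co,CLX}, for deployment on a line \cite{DCC}, and for formations specified by relative positions \cite{JD}. For formations specified by distances, finite-time convergence was obtained for triangles in \cite{LGC}. Sun, Garcia de Marina, Anderson and Cao \cite{Sun} proved it locally for minimally and infinitesimally rigid formations with equal constant gains. Without quantization, Dimarogonas and Johansson \cite{DJ} showed that trees are the graphs on which their gradient law stabilizes distances globally.

When the two ends of each link use unrelated time-varying gains, there is in general no fixed potential of which the law is a gradient. The monotonicity used in consensus problems is also missing, since a short link repels its endpoints. We treat this situation in every dimension and prove the following.
\begin{itemize}
\item Condition (\ref{old}) can be dropped. All solutions converge to $\E$ for all measurable gains $0\le k_i(t)\le K(t)$, with $K$ measurable and locally bounded, if and only if
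\[
\int_0^\infty\frac{dt}{1+K(t)+\cdots+K(t)^{n-2}}=\infty ,
\]
and they then stop in finite time (Theorem \ref{th:main}).
\item Call a solution proper if it keeps unit control vectors when neighbors coincide. Its errors are dominated, link by link, by those of a straight stretched chain. For constant gains this gives the exact worst-case settling time of proper solutions (Theorem \ref{th:comp}).
\item For a class of gains containing both (\ref{old}) and equal constant gains, we find for all $n$ the initial states from which the prescribed lengths can be missed (Theorem \ref{th:fail}). They form a null set. Outside this class they can fill an open set.
\item On a connected graph, the law converges for all time-varying gains bounded between positive constants exactly when the graph is a path. For constant positive gains the corresponding class is the trees (Theorem \ref{th:graph}).
\end{itemize}

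Several tools are borrowed. Sums of absolute errors serve as Lyapunov functions in \cite{JD,Sun}, and Lemma \ref{le:kato} is in the spirit of Kato's inequality \cite{Ka}. The stretched chain is a fluid network, a class for which draining times and comparison results are classical \cite{CM,Ra}. Our comparison uses the usual $\ell^1$ argument for order-preserving flows, cf.\ \cite{CT}. The new step is the reduction of the non-monotone distance dynamics to that monotone system.

Section \ref{se:form} describes the model and Section \ref{se:an} contains the analysis. Two examples are worked out in Section \ref{se:ex}, and Section \ref{se:con} concludes.

\section{Problem formulation}\label{se:form}

Consider $n\ge2$ agents with positions $x_i\in\R^D$, $D\ge1$, and put $m=n-1$. Link $i$ has relative position $z_i=x_i-x_{i+1}$ and prescribed length $d_i>0$. Fix a unit vector $\nu$, and read $y/\|y\|$ as $\nu$ when $y=0$. With $\sgn(0)=1$, the law is
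\begin{equation}\label{x}
\dot x_i=a_i(t)s_{i-1}-k_i(t)s_i,\qquad
s_i=\sgn(\|z_i\|-d_i)\frac{z_i}{\|z_i\|},
\end{equation}
where $s_0=s_n=0$ and $a_1=k_n=0$. Throughout, the gains are measurable and locally bounded, with
\[
a_2(t),\ldots,a_n(t)>0,\qquad k_1(t),\ldots,k_m(t)\ge0 .
\]
The system of \cite{DLC} is the case $D=1$, $a_2=\cdots=a_n=1$, with constant $k_i>0$. The relative positions satisfy
\begin{equation}\label{z}
\dot z_i=a_is_{i-1}-(k_i+a_{i+1})s_i+k_{i+1}s_{i+1}=-\sum_jM_{ij}(t)s_j ,
\end{equation}
where $M$ is the $m\times m$ tridiagonal matrix with
\[
M_{i,i-1}=-a_i,\qquad M_{ii}=k_i+a_{i+1},\qquad M_{i,i+1}=-k_{i+1}.
\]

Solutions are understood in the sense of Krasovskii: the vector field $f(t,x)$ is replaced by $\bigcap_{\delta>0}\overline{\rm co}\,f(t,B(x,\delta))$. The $z_i$ can be varied independently, so a solution is a locally absolutely continuous curve satisfying the first equation in (\ref{x}) almost everywhere, with measurable $s_i(t)\in S_i(z_i(t))$, where
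\[
S_i(y)=\begin{cases}
\{\sgn(\|y\|-d_i)\,y/\|y\|\}, & \|y\|\notin\{0,d_i\},\\
\{\lambda y/d_i:\ |\lambda|\le1\}, & \|y\|=d_i,\\
\{v:\ \|v\|\le1\}, & y=0 .
\end{cases}
\]
We use the standard existence theorem \cite[\S7]{Fi}. An inclusion with nonempty compact convex values, measurable in time, upper semicontinuous in the state, and bounded by a locally integrable function of time has a solution on $[0,\infty)$ from each initial state.

Define the errors, the control magnitudes and the total error by
\[
e_i=\big|\|z_i\|-d_i\big|,\qquad r_i=\|s_i\|,\qquad V=\sum_{i=1}^me_i ,
\]
and let
\[
\E=\{z:\|z_i\|\in\{0,d_i\}\ \mbox{for all }i\},\qquad
\E_*=\{z:\|z_i\|=d_i\ \mbox{for all }i\}.
\]
Link $i$ is \emph{active} if $\|z_i\|\notin\{0,d_i\}$, in which case $r_i=1$. A solution is \emph{proper} if, for every $i$, $r_i(t)=1$ at almost every $t$ with $z_i(t)=0$. In particular, a solution is proper if neighbors coincide only on a null set of times. Proper solutions may slide on $\|z_i\|=d_i$.

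Inequalities between vectors or matrices are entrywise, and $\one_P$ is the indicator vector of a set $P$ of links.

\section{Convergence analysis}\label{se:an}

We first identify the equilibria and prove convergence by means of $V$. We then compare trajectories to obtain settling times, and finally turn to graphs other than the chain.

\subsection{Equilibria of the system}

\begin{proposition}\label{pr:eq}
At every time $t$, the regularized right-hand side of (\ref{z}) contains zero if and only if $z\in\E$.
\end{proposition}

This is a consequence of the next lemma. For $h\in\R^m$, with $h_0=h_n=0$, we have
\begin{equation}\label{adj}
(M^Th)_i=k_i(h_i-h_{i-1})+a_{i+1}(h_i-h_{i+1}).
\end{equation}

\begin{lemma}\label{le:M}
Every principal submatrix $M_{JJ}$, including $M$ itself, is invertible and has a nonnegative inverse.
\end{lemma}

\textit{Proof:} Let $h$ vanish outside $J$ and satisfy $(M^Th)_i\ge0$ for $i\in J$. If $\min h<0$, the largest index $i$ attaining the minimum lies in $J$. Since $a_{i+1}>0$, (\ref{adj}) gives $(M^Th)_i<0$, a contradiction. Hence $M_{JJ}^Th_J\ge0$ implies $h_J\ge0$. Applying this to $\pm h$ shows that $M_{JJ}^T$ is injective, and the implication then says that its inverse is nonnegative. \qed

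\textit{Proof of Proposition \ref{pr:eq}:} Since $M$ is invertible, the velocity (\ref{z}) vanishes exactly when $s=0$. Moreover, $0\in S_i(z_i)$ exactly when $\|z_i\|\in\{0,d_i\}$. \qed

\subsection{Lyapunov function based analysis}

At each time define
\[
L_1=k_1,\quad L_i=\frac{k_iL_{i-1}}{a_i+L_{i-1}},\qquad
R_m=a_n,\quad R_i=\frac{a_{i+1}R_{i+1}}{k_{i+1}+R_{i+1}},
\]
and
\[
\gamma(t)=\min_{1\le p\le q\le m}(L_p+R_q),\qquad G(K)=1+K+\cdots+K^{n-2}.
\]
The function $\gamma$ is measurable, and $0<\gamma\le k_1+a_n$. From
$1/R_i=1/a_{i+1}+(k_{i+1}/a_{i+1})/R_{i+1}$ we obtain by induction
\begin{equation}\label{low}
a_2,\ldots,a_n\ge\underline a>0,\quad k_1,\ldots,k_m\le K
\quad\Longrightarrow\quad \gamma\ge\frac{\underline a}{G(K/\underline a)} .
\end{equation}
Our main result is the following.

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(i)] Along every solution, $V$ is nonincreasing and $\dot V\le-\gamma(t)$ at almost every $t$ with $z(t)\notin\E$. If $\int_0^\infty\gamma\,dt=\infty$, then after a finite time $x(t)$ is constant and $z(t)\in\E$.
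\item[(ii)] A proper solution satisfies $z(T)\in\E_*$ whenever $\int_0^T\gamma\,dt\ge V(0)$.
\item[(iii)] Let $a_2=\cdots=a_n=1$, and let $K(t)\ge0$ be measurable and locally bounded. All solutions converge to $\E$, for all gains with $0\le k_i(t)\le K(t)$, if and only if
\begin{equation}\label{env}
\int_0^\infty\frac{dt}{G(K(t))}=\infty .
\end{equation}
In that case they all come to rest in finite time.
\end{enumerate}
\end{theorem}

The proof uses an inequality in which the directions of the links no longer appear.

\begin{lemma}\label{le:kato}
Along every solution, at almost every time, $\dot e_i=s_i^T\dot z_i$ for all $i$, $\dot e_i=0$ for every inactive link, and
\begin{equation}\label{kato}
\dot e\le-M(t)\,r .
\end{equation}
\end{lemma}

\textit{Proof:} Fix a time at which $z$ and $e$ are differentiable and (\ref{z}) holds with $s_i\in S_i(z_i)$. For each $i$ we find a unit vector $\theta_i$ such that
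\[
s_i=r_i\theta_i,\qquad \dot e_i=\theta_i^T\dot z_i .
\]
If link $i$ is active, take $\theta_i=s_i$. If $\|z_i\|=d_i$, then $e_i$ has a minimum at this time. Hence $\dot e_i=0$, which forces $z_i^T\dot z_i=0$, and one of $\pm z_i/d_i$ serves as $\theta_i$. If $z_i=0$, then $e_i=d_i-\|z_i\|$ nearby has a local maximum. Hence $\dot e_i=0$, which forces $\dot z_i=0$, and any unit $\theta_i$ with $s_i=r_i\theta_i$ will do.

In every case $r_i=1$ or $\dot e_i=0$, so $s_i^T\dot z_i=r_i\dot e_i=\dot e_i$. Finally, multiply (\ref{z}) by $\theta_i^T$ and use $\theta_i^Ts_{i\pm1}\le r_{i\pm1}$ to get
\[
\dot e_i\le a_ir_{i-1}-(k_i+a_{i+1})r_i+k_{i+1}r_{i+1}=-(Mr)_i .
\]
This is (\ref{kato}). \qed

\textit{Proof of Theorem \ref{th:main}:} (i) Fix a time at which Lemma \ref{le:kato} applies. If $z\in\E$, then $\dot e=0$ and so $Mr\le0$. Lemma \ref{le:M} gives $r=0$, and therefore $\dot x=0$.

If $z\notin\E$, let $p$ and $q$ be the first and the last active link. Put $h_i=1$ for $p\le i\le q$, and extend $h$ outwards by
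\[
h_i=\frac{a_{i+1}}{a_{i+1}+L_i}\,h_{i+1}\quad(i<p),\qquad
h_i=\frac{k_i}{k_i+R_i}\,h_{i-1}\quad(i>q).
\]
Then $h\ge0$. With $h_0=h_n=0$, the recursions for $L_i$ and $R_i$ give
\[
k_i(h_i-h_{i-1})=\begin{cases}L_ih_i,&i\le p,\\0,&p<i\le q,\\-R_ih_i,&i>q,\end{cases}
\]
\[
a_{i+1}(h_i-h_{i+1})=\begin{cases}-L_ih_i,&i<p,\\0,&p\le i<q,\\R_ih_i,&i\ge q.\end{cases}
\]
By (\ref{adj}), $M^Th=L_p\one_{\{p\}}+R_q\one_{\{q\}}$. Since $\dot e_i=0$ outside $[p,q]$ and $r_p=r_q=1$,
\begin{equation}\label{rate}
\dot V=h^T\dot e\le-h^TMr=-(L_p+R_q)\le-\gamma .
\end{equation}
The vector $h$ is used at a single instant and is never differentiated, so no regularity of the gains is needed.

Now let $\int_0^\infty\gamma\,dt=\infty$. As $V\ge0$, the set of times with $z(t)\in\E$ is unbounded. On $\E$ the function $V$ takes only finitely many values, so one of them is taken at arbitrarily large times. Being nonincreasing, $V$ is constant after some time $t_*$. By (\ref{rate}) and $\gamma>0$, the open set $\{t>t_*:z(t)\notin\E\}$ has measure zero, and so it is empty. Thus $z\in\E$ and $x$ is constant after $t_*$.

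(ii) At almost every time with $V>0$, take for $p$ and $q$ the first and the last link with positive error. Properness gives $r_p=r_q=1$, and again $\dot e_i=0$ outside $[p,q]$. So (\ref{rate}) holds almost everywhere as long as $V>0$, which proves the claim.

(iii) If (\ref{env}) holds, apply (i) and (\ref{low}). For the converse choose $k_1=0$ and $k_2=\cdots=k_m=K$. Start from $z_1=(d_1+V(0))\nu$ and $z_i=d_i\nu$ for $i\ge2$, and put
\[
s_i=\frac{1+K+\cdots+K^{m-i}}{G(K)}\,\nu,\qquad 1\le i\le m .
\]
Then $s_1=\nu$ and $\|s_i\|\le1$. Also $\dot x_1=0$ and $\dot x_2=\cdots=\dot x_n=\nu/G(K)$. This defines a solution as long as
\begin{equation}\label{slow}
e_1(t)=V(0)-\int_0^t\frac{d\tau}{G(K(\tau))}
\end{equation}
is positive. If (\ref{env}) fails and $V(0)$ is large, then $\|z_1\|$ has a limit greater than $d_1$. \qed

A few remarks complete the picture.
\begin{itemize}
\item Every bounded $K$ satisfies (\ref{env}). For $n\ge3$, the envelope $K=(1+t)^\alpha$ satisfies it exactly when $\alpha\le1/(n-2)$. If $K>0$, the converse in (iii) also holds with strictly positive gains: take $k_1=\min\{K,\exp(-t)\}$.
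\item In the setting of (iii), proper solutions reach $\E_*$ by the time $T$ with $\int_0^Tdt/G(K)=V(0)$. By (\ref{slow}), this bound is attained.
\item For general solutions, (i) bounds the integral of $\gamma$ over the time spent outside $\E$, but not the final stopping time. Already for $n=2$, a solution can wait arbitrarily long at $z_1=0$ before leaving.
\end{itemize}

Part (ii) raises the question whether proper solutions exist. Theorem \ref{th:fail} will supply them for a class of time-varying gains. For constant gains we adapt an energy argument of Bressan, Cellina and Colombo \cite{BCC}.

\begin{proposition}\label{pr:exist}
For constant positive gains, a proper solution exists from every initial state.
\end{proposition}

\textit{Proof:} Choose $\mu_1,\ldots,\mu_n>0$ with $\mu_ik_i=\mu_{i+1}a_{i+1}=:c_i$. Put $U=\sum c_ie_i$ and $\|v\|_\mu^2=\sum\mu_i\|v_i\|^2$. The law reads $\mu_i\dot x_i=c_{i-1}s_{i-1}-c_is_i$, so for any values of the $s_i$,
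\begin{equation}\label{energy}
\sum_ic_is_i^T\dot z_i=-\|\dot x\|_\mu^2 .
\end{equation}
By Lemma \ref{le:kato}, $\dot U=-\|\dot x\|_\mu^2$ along solutions.

Take $\tau>0$ so small that, with all $\|s_j\|\le1$, no $z_i$ can move by $d_i/4$ in time $\tau$. Construct $x^\tau$ successively on the intervals $[l\tau,(l+1)\tau)$ as follows. If $\|z_i(l\tau)\|\le d_i/2$, freeze $s_i$ at a unit vector of $S_i(z_i(l\tau))$. For the other links require $s_i\in S_i(z_i(t))$. The existence theorem applies to this inclusion.

A frozen link satisfies $e_i=d_i-\|z_i\|\le d_i+s_i^Tz_i$ on the interval, with equality at $l\tau$. The other links satisfy $\dot e_i=s_i^T\dot z_i$, by the proof of Lemma \ref{le:kato}. Summing over the intervals and using (\ref{energy}), we get for all $T$
\[
\int_0^T\|\dot x^\tau\|_\mu^2\,dt\le U(x(0))-U(x^\tau(T)).
\]

Along a sequence $\tau\to0$, we have $x^\tau\to x$ locally uniformly and $s^\tau\to s$ weakly in $L^2$ on bounded intervals. Each $s_i^\tau(t)$ belongs to $S_i(y)$ for some $y$ within $O(\tau)$ of $z_i^\tau(t)$. Inclusions in an upper semicontinuous map with compact convex values persist under pointwise convergence of the arguments and weak $L^1$ convergence of the values \cite[\S1.4]{AC}. Hence $x$ is a solution, and
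\[
\limsup_{\tau\to0}\int_0^T\|\dot x^\tau\|_\mu^2\,dt\le U(x(0))-U(x(T))=\int_0^T\|\dot x\|_\mu^2\,dt .
\]
Therefore $\dot x^\tau\to\dot x$ strongly in $L^2$. As $M$ is invertible, $s^\tau\to s$ strongly, and almost everywhere along a subsequence. If $z_i(t)=0$, then link $i$ is frozen at time $t$ for all small $\tau$, so $\|s_i^\tau(t)\|=1$. Thus $x$ is proper. \qed

\subsection{Trajectory based analysis}

A solution is \emph{stretched} if $z_i=(d_i+\bar e_i)\nu$ and $s_i=\bar r_i\nu$, where
\begin{equation}\label{str}
\dot{\bar e}=-M\bar r,\qquad \bar e_i\ge0,\qquad 0\le\bar r_i\le1,\qquad \bar r_i=1\ \mbox{ if }\bar e_i>0 .
\end{equation}
One exists for every $\bar e(0)\ge0$. To see this, solve $\dot{\bar e}=-M\bar r$ with $\bar r_i=1$ for $\bar e_i>0$, $\bar r_i\in[0,1]$ for $\bar e_i=0$, and $\bar r_i=0$ for $\bar e_i<0$. In the last case $\dot{\bar e}_i\ge0$, so no component becomes negative. Stretched solutions are proper, and they are the slowest proper solutions.

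\begin{theorem}\label{th:comp}
\begin{enumerate}
\item[(i)] Let $e$ and $\bar e$ be the errors of a proper and a stretched solution with the same, possibly time-varying, gains. If $e(0)\le\bar e(0)$, then $e(t)\le\bar e(t)$ for all $t\ge0$.
\item[(ii)] Let the gains be constant and let $e^0\ge0$. The largest time needed to reach $\E_*$ by a proper solution with $e(0)=e^0$ is exactly
\[
\|M^{-1}e^0\|_\infty .
\]
\end{enumerate}
\end{theorem}

\textit{Proof:} (i) Put $w=e-\bar e$ and $\rho=r-\bar r$. By (\ref{kato}) and (\ref{str}), $\dot w\le-M\rho$. The following holds at almost every time. If $w_i>0$, then $e_i>0$, so $r_i=1$ and $\rho_i\ge0$. If $w_i<0$, then $\bar r_i=1$ and $\rho_i\le0$. If $w_i=0$, then $\dot w_i=0$.

Let $P=\{i:w_i>0\mbox{ or }\rho_i>0\}$. Both $\rho$ and, by (\ref{adj}), $M^T\one_P$ are nonnegative on $P$ and nonpositive off $P$. An index in $P$ with $w_i\le0$ has $w_i=\dot w_i=0$. Hence
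\[
\frac{d}{dt}\sum_i\max\{w_i,0\}=\one_P^T\dot w\le-(M^T\one_P)^T\rho\le0 .
\]
The sum vanishes initially, so it vanishes at all times.

(ii) By (i), it suffices to compute the settling time of a stretched solution with $\bar e(0)=e^0$. Put $y=M^{-1}\bar e\ge0$, so that $\dot y=-\bar r$. Consider a time at which $\bar e\ne0$, (\ref{str}) holds, and $\|y\|_\infty$ is differentiable. Let
\[
J=\{i:\bar e_i=0\},\qquad \lambda=\max_{i\notin J}y_i,\qquad u=\lambda\bar r-y .
\]
Off $J$ we have $\bar r_i=1$, so $u_i\ge0$. On $J$ we have $(Mu)_i=-\lambda\dot{\bar e}_i-\bar e_i=0$. The off-diagonal entries of $M$ are nonpositive, so $M_{JJ}u_J\ge0$, and Lemma \ref{le:M} gives $u_J\ge0$.

Thus $y_i\le\lambda\bar r_i\le\lambda$ for all $i$, and $\|y\|_\infty$ is attained at some $i\notin J$. The nonnegative function $\|y\|_\infty-y_i$ vanishes at the time considered, so $\frac{d}{dt}\|y\|_\infty=\dot y_i=-1$. Hence $\|y\|_\infty$ decreases at unit rate until $\bar e=0$. \qed

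We next look at the \emph{failure set} ${\cal F}$, consisting of the initial states from which some solution does not converge to $\E_*$. The relevant condition is that the row sums of $M$ be nonnegative:
\begin{equation}\label{row}
a_i+k_{i+1}\le k_i+a_{i+1},\qquad i=1,\ldots,m .
\end{equation}
For $a_2=\cdots=a_n=1$ it reads $k_1+1\ge k_2\ge k_3\ge\cdots\ge k_{n-1}$. It holds under (\ref{old}), and also for equal gains.

\begin{theorem}\label{th:fail}
Suppose that (\ref{row}) holds at all times and that $\int_0^\infty\gamma\,dt=\infty$.
\begin{enumerate}
\item[(i)] Every $e_i$ is nonincreasing along every solution, and
\[
{\cal F}=\{z:z_i=0\mbox{ for some }i\}.
\]
Solutions starting outside ${\cal F}$ have no coincident neighbors and reach $\E_*$ in finite time.
\item[(ii)] Let also $D=1$, let the gains be constant, and let $z(0)\notin{\cal F}$. Put $z_i^*=d_i\sgn z_i(0)$. Every solution first reaches $z^*$ at time $\|M^{-1}(z(0)-z^*)\|_\infty$.
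\end{enumerate}
Conversely, if $D=1$ and constant gains violate (\ref{row}), then two neighbors meet for a nonempty open set of initial states.
\end{theorem}

\textit{Proof:} (i) An active link has $r_i=1$ and $r_{i\pm1}\le1$, so (\ref{kato}) and (\ref{row}) give $\dot e_i\le0$. An inactive link has $\dot e_i=0$. In particular, a link that reaches its prescribed length keeps it, and $\|z_i(t)\|\ge\min\{\|z_i(0)\|,d_i\}$. If no $z_i(0)$ vanishes, every solution is therefore proper, and Theorem \ref{th:main}(ii) applies.

If $z_i(0)=0$, solve the inclusion obtained by keeping $s_j\in S_j(z_j)$ for $j\ne i$ and setting
\[
s_i=\frac{a_is_{i-1}+k_{i+1}s_{i+1}}{k_i+a_{i+1}} .
\]
Then $z_i\equiv0$, and $\|s_i\|\le1$ by (\ref{row}). This is a solution of the original system, and it stays away from $\E_*$.

(ii) By (i), the solution first reaches $z^*$ at a finite time $T$, and $M^{-1}(z(0)-z^*)=\int_0^Ts\,dt$. Every component of this integral has modulus at most $T$. For a link that settles last, $s_i$ is constant and equal to $\pm1$ on $[0,T)$, which gives equality.

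For the converse, suppose that (\ref{row}) fails at $i$. Take $z_j(0)$ near $2d_j$ for $j\ne i$, and $z_i(0)$ negative and small. Then all $s_j$ equal $1$ and $\dot z_i$ is a positive constant. So $z_i$ reaches zero before any other sign changes. \qed

The formula in (ii) is a weighted form of the extinction time of the one-dimensional discrete total variation flow; see \cite{St,KSS} for that flow.

\subsection{Formations on other graphs}

Let ${\cal G}$ be a connected graph on $n\ge2$ vertices, with lengths $d_{ij}=d_{ji}>0$ on its edges. The law (\ref{x}) becomes
\begin{equation}\label{graph}
\dot x_i=-\sum_{j\sim i}k_{ij}(t)s_{ij},\qquad
s_{ij}=-s_{ji}=\sgn(\|x_i-x_j\|-d_{ij})\frac{x_i-x_j}{\|x_i-x_j\|},
\end{equation}
where the last formula is applied for $i<j$. We say that (\ref{graph}) \emph{converges} if, along every Krasovskii solution, the length of each edge $ij$ tends to $0$ or to $d_{ij}$. On a tree the edge vectors are independent, so solutions are described edge by edge as in Section \ref{se:form}.

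Part (i) of the next theorem is a binary counterpart of the result of \cite{DJ}. Part (ii) shows that the freedom allowed by Theorem \ref{th:main} is peculiar to chains.

\begin{theorem}\label{th:graph}
Fix any dimension $D$ and any positive edge lengths.
\begin{enumerate}
\item[(i)] The law (\ref{graph}) converges for all constant positive gains if and only if ${\cal G}$ is a tree.
\item[(ii)] It converges for all measurable gains bounded above and below by positive constants if and only if ${\cal G}$ is a path.
\end{enumerate}
For the trees in (i) and the paths in (ii), every solution comes to rest in finite time.
\end{theorem}

\textit{Proof:} \emph{Sufficiency.} For paths use Theorem \ref{th:main}(i) and (\ref{low}). On a tree with constant gains, choose $\mu_i>0$ with $\mu_ik_{ij}=\mu_jk_{ji}=:c_{ij}$ on every edge. Let $U$ be the sum of the edge errors with weights $c_{ij}$. As in (\ref{energy}), $\dot U=-\|\dot x\|_\mu^2$. Removing leaves one at a time shows that the linear map $s\mapsto\dot x$ is injective. Hence $\dot U$ is at most a fixed negative constant whenever some edge is active. When no edge is active, $U$ takes one of finitely many values. The last paragraph of the proof of Theorem \ref{th:main}(i) now applies to $U$.

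\emph{Graphs with a cycle.} Let $uv$ be a shortest edge of a cycle, and extend the rest of the cycle to a spanning tree ${\cal T}$. Place the agents on $\R\nu$ so that all edges of ${\cal T}$ have their prescribed lengths and the tree path from $u$ to $v$ runs in one direction. This configuration $x^*$ has $\|x_u^*-x_v^*\|\ge2d_{uv}$.

Let $N$ be the number of edges of ${\cal G}$. Use gain $N$ at both ends of each tree edge, and gain $1$ elsewhere. The incidence vector of any other edge is a combination of the incidence vectors $b_\ell$, $\ell\in{\cal T}$, with coefficients in $\{0,\pm1\}$. Identifying $\R\nu$ with $\R$, the vector field at a configuration on this line is thus
\[
-\sum_{\ell\in{\cal T}}(Ns_\ell+\eta_\ell)\,b_\ell,\qquad s_\ell=\pm1,\quad|\eta_\ell|<N .
\]
Every sign pattern $(s_\ell)_{\ell\in{\cal T}}$ occurs in every neighborhood of $x^*$. The corresponding coefficient vectors meet every open orthant. No hyperplane strictly separates them from the origin, so their convex hull contains it. Hence $x^*$ is a constant Krasovskii solution, and the law does not converge.

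\emph{Trees other than paths.} We construct a periodic solution on $\R\nu$. First let ${\cal G}$ be the star with center $0$ and leaves $1,2,3$. Write $z_j=x_j-x_0$, $s_j=s_{j0}$, $\alpha_j=k_{j0}$ and $\beta_j=k_{0j}$, so that
\[
\dot z_j=-\alpha_js_j-\sum_{l=1}^3\beta_ls_l .
\]
Take $0<13\varepsilon<\min_jd_{j0}$, and put $\xi=(z_1-d_{10},\,z_2,\,z_3-d_{30})/\varepsilon$. If $\|\xi\|_\infty\le13$ and no component of $\xi$ vanishes, then $s=(\sgn\xi_1,-\sgn\xi_2,\sgn\xi_3)$. Start at $\xi=(-3,-8,-13)$ and apply the following four phases, each of duration $\varepsilon$:
\[
\begin{array}{c|c|c|c|c}
\alpha&\beta&s&\dot z&\xi\mbox{ at the end}\\\hline
(3,1,1)&(1,2,1)&(-1,1,-1)&(3,-1,1)&(0,-9,-12)\\
(1,1,1)&(1,1,12)&(1,1,-1)&(9,9,11)&(9,0,-1)\\
(1,1,1)&(2,1,1)&(1,-1,-1)&(-1,1,1)&(8,1,0)\\
(1,1,3)&(1,8,1)&(1,-1,1)&(5,7,3)&(13,8,3)
\end{array}
\]
The listed signs are correct in the interior of each phase. The map $\xi\mapsto-(\xi_3,\xi_2,\xi_1)$, together with the exchange of the gains indexed $1$ and $3$, preserves these equations. It also swaps the initial and final points. The images of the four phases therefore close the orbit, which has period $8\varepsilon$. The length $|z_1|$ has no limit.

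Any tree that is not a path contains such a star. Deleting its three edges leaves four trees, rooted at $0,1,2,3$. Give their edges the prescribed lengths. We make each of them translate with the velocity $v$ of its root in the motion above, where $|v|\le10$.

For a vertex $i$ with parent $\pi(i)$, set $k_{\pi(i)i}=1$ and $k_{i\pi(i)}=22n$. Let $g_i$ be the sum of $s_{li}$ over the children $l$ of $i$ in these four trees, and define, from the leaves towards the roots,
\[
s_{i\pi(i)}=\frac{g_i-v}{22n}.
\]
By induction $|s_{i\pi(i)}|\le1/(2n)$ and $|g_i|\le1/2$. These values are admissible, and they give $\dot x_i=v$ at every vertex other than a root. At the roots, the extra terms $g_j$ are cancelled by replacing $\alpha_j$ with $\alpha_j+g_js_j$ for $j=1,2,3$, and $\beta_1$ with $\beta_1-g_0s_1$. The periodic motion persists, with piecewise constant gains in $[1/2,22n]$. \qed

\section{Examples}\label{se:ex}

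Both examples have $D=1$, $a_2=\cdots=a_n=1$ and $d_i=1$, and are computed exactly.

The first is the six-agent formation simulated in \cite{DLC}, with $k=(6,5,4,3,2)$ and $x(0)=(0,\frac12,1,2,4,5)$. Here $z(0)-z^*=(\frac12,\frac12,0,-1,0)$ and
\[
M^{-1}(z(0)-z^*)=\tfrac1{1237}\big(\tfrac{51}2,-88,-293,-459,-153\big).
\]
By Theorem \ref{th:fail}, the formation is reached at time $459/1237\approx0.371$.

The second shows that ${\cal F}$ need not be thin when (\ref{row}) fails. For $n=4$ and $k=(1,3,4)$,
\[
\dot z_1=-2s_1+3s_2,\qquad \dot z_2=s_1-4s_2+4s_3,\qquad \dot z_3=s_2-5s_3 .
\]
Take any initial state with $z_1<-1$, $z_2<-1$ and $\sigma:=z_1(0)+z_2(0)+z_3(0)\in(3,4)$. The following phases form a solution:
\[
\begin{array}{c|c|c}
s&\dot z&\mbox{until}\\\hline
(-1,-1,1)&(-1,7,-6)&z_2=-1\\
(-1,3/4,1)&(17/4,0,-17/4)&z=(-1,-1,\sigma+2)\\
(1,1,1)&(1,1,-4)&z=(0,0,\sigma-2)\\
(-1,3/4,1)&(17/4,0,-17/4)&z=(\sigma-3,0,1)\\
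(-1,-5/16,-1/16)&(17/16,0,0)&z=(1,0,1)
\end{array}
\]
The solution can then rest at $(1,0,1)\in\E\setminus\E_*$, so ${\cal F}$ contains an open set. In particular, $\E$ cannot be replaced by $\E_*$ in Theorem \ref{th:main}(i), even after discarding a null set of initial states. From the same states, Proposition \ref{pr:exist} and Theorem \ref{th:main}(ii) provide other solutions that do reach $\E_*$.

\section{Concluding remarks}\label{se:con}

The binary law of \cite{DLC} stops in finite time for all bounded nonnegative measurable gains, and (\ref{env}) is the exact limit on their growth. The reason is inequality (\ref{kato}), which removes the geometry from the error dynamics. An ordering of the gains, in the weaker form (\ref{row}), is needed only to keep neighbors apart.

Two questions remain open here. The four-agent example uses two links that reach zero length at the same instant, and we do not know whether ${\cal F}$ is null for generic constant gains and lengths. Our results also concern ideal sliding motions of kinematic agents, so sampled commands and vehicles with inertia require a separate analysis.

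\begin{thebibliography}{99}
\bibitem{DLC} C. De Persis, H. Liu and M. Cao, Control of one-dimensional guided formations using coarse information, arXiv:1004.1095, 2010.
\bibitem{Co} J. Cort\'es, Finite-time convergent gradient flows with applications to network consensus, \emph{Automatica} 42, 2006.
\bibitem{CLX} G. Chen, F. L. Lewis and L. Xie, Finite-time distributed consensus via binary control protocols, \emph{Automatica} 47, 2011.
\bibitem{DCC} C. De Persis, M. Cao and F. Ceragioli, A note on the deployment of kinematic agents by binary information, \emph{Proc. IEEE CDC-ECC}, 2011, 2487--2492.
\bibitem{JD} M. Jafarian and C. De Persis, Formation control with binary information, arXiv:1304.4893, 2013.
\bibitem{LGC} H. Liu, H. Garcia de Marina and M. Cao, Controlling triangular formations of autonomous agents in finite time using coarse measurements, \emph{Proc. IEEE ICRA}, 2014.
\bibitem{Sun} Z. Sun, H. Garcia de Marina, B. D. O. Anderson and M. Cao, Quantization effects and convergence properties of rigid formation control systems with quantized distance measurements, arXiv:1808.04161, 2018.
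\bibitem{DJ} D. V. Dimarogonas and K. H. Johansson, On the stability of distance-based formation control, \emph{Proc. IEEE CDC}, 2008.
\bibitem{Ka} T. Kato, Schr\"odinger operators with singular potentials, \emph{Israel J. Math.} 13, 1972.
\bibitem{CM} H. Chen and A. Mandelbaum, Discrete flow networks: bottleneck analysis and fluid approximations, \emph{Math. Oper. Res.} 16, 1991.
\bibitem{Ra} S. Ramasubramanian, A subsidy-surplus model and the Skorokhod problem in an orthant, \emph{Math. Oper. Res.} 25, 2000.
\bibitem{CT} M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, \emph{Proc. Amer. Math. Soc.} 78, 1980.
\bibitem{Fi} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
\bibitem{BCC} A. Bressan, A. Cellina and G. Colombo, Upper semicontinuous differential inclusions without convexity, \emph{Proc. Amer. Math. Soc.} 106, 1989.
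\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
\bibitem{St} G. Steidl, J. Weickert, T. Brox, P. Mr\'azek and M. Welk, On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs, \emph{SIAM J. Numer. Anal.} 42, 2004.
\bibitem{KSS} C. Kirisits, O. Scherzer and E. Setterqvist, Invariant $\varphi$-minimal sets and total variation denoising on graphs, arXiv:1807.10514, 2018.
\end{thebibliography}

\end{document}
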